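# On predictors for time series with unknown location of the band

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-step pathwise prediction is studied for complex sequences with bounded spectrum, when the observer knows how small the spectrum is and on how large a set, but not where this set is. Nonlinear predictors are allowed, and the $m$ largest errors are disregarded. For $2\le r\le\infty$, the minimax $\ell_r$-error is found up to factors depending only on $m$. It is a weighted version of the Szegő–Kolmogorov geometric mean. In particular, suppose that the spectrum is at most $1$, and at most $\nu$ on a measurable set occupying a fraction $\delta$ of the frequencies. If the set is known, the error is $\nu^\delta$. If it is unknown, the exponent is $\max(2\delta-1,0)$ for $m=0$ and tends to $\delta^2$ as $m$ grows. For the $\ell_2$-error, an explicit predictor attains the exponent $\delta^2$ with $O(\log^4(1/\nu))$ exceptions, and no finite number of exceptions gives a larger exponent.

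## 1 Introduction

We consider deterministic prediction of sequences whose spectrum is small on a part of the unit circle. When this part is known, the optimal error is given by the Szegő–Kolmogorov formula. Dokuchaev (2012a) constructed explicit predictors for band-limited and for high-frequency sequences, and estimated the effect of noise of size $\nu$ outside the band. Dokuchaev (2012b) treated spectra that decay at one given frequency. All these predictors must be told where the spectrum is small. In Dokuchaev (2012a), one formula serves both classes, but with opposite signs of its parameter.

The present paper asks how much accuracy is lost without this information, and how much of the loss can be recovered by learning from a few wrong forecasts. We answer both questions for one-step prediction of complex sequences with a given bound on the increasing rearrangement of the spectrum. For each number of disregarded forecasts, we find the minimax error up to constants independent of this bound. For an arbitrary measurable band, a part of the loss is never recovered: the noise exponent $\delta$ is replaced by $\delta^2$.

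Dokuchaev (2023) suggested fitting the position of an unknown gap from observations, without an error bound. Minimax linear prediction under spectral uncertainty was studied by Hosoya (1978) and Vastola and Poor (1984), and adaptation to an unknown filter in random noise by Ostrovsky *et al* (2016). In sampling theory, an unknown band doubles the required rate (Feng and Bresler (1996), Mishali and Eldar (2009)); our threshold $\delta=1/2$ for $m=0$ has the same origin.

Our exponents come from the bound of Johnson (1962) in coding theory, and our predictor adapts the interpolation idea of Guruswami and Sudan (1999) to Hardy spaces. The main new points are that this bound is attained in the prediction problem, and that it controls the sum of squared errors over all times.

## 2 Definitions

Let $\mathbb T$ be the unit circle with normalized Lebesgue measure $|\cdot|$. Integrals without limits are taken over $\mathbb T$. For a complex sequence $x\in\ell_2(\mathbb Z)$, we write
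$$X(z)=\sum_t x(t)z^t,\qquad z\in\mathbb T.$$
This is the Z-transform at $1/z$, so that the Hardy spaces $H^p$ below are those of the unit disc.

**Definition 1.** A *predictor* is any rule that assigns a value $\hat x(t)$ to $t$ and $\{x(s)\}_{s<t}$. Its error is $e(t)=x(t)-\hat x(t)$. Let $\|e\|_{r,m}$ be the infimum of the $\ell_r$-norms of the sequences obtained from $e$ by deleting at most $m$ terms. For a class $\mathcal X$, let
$$R_{r,m}(\mathcal X)=\inf_{\rm predictors}\ \sup_{x\in\mathcal X}\|e\|_{r,m}.$$

**Definition 2.** A *profile* is a nondecreasing function $F:(0,1]\to(0,1]$. A function $\xi$ on a probability space *obeys* $F$ if ${\bf P}(|\xi|\le F(s))\ge s$ for all $s\in(0,1]$. Let $\mathcal X(F)$ be the class of all $x\in\ell_2$ such that $X$ obeys $F$ on $\mathbb T$.

For $\delta\in(0,1)$ and $\nu\in(0,1]$, let $F_{\delta,\nu}$ equal $\nu$ on $(0,\delta]$ and $1$ on $(\delta,1]$. Then $x\in\mathcal X(F_{\delta,\nu})$ means that $|X|\le1$ a.e. and $|X|\le\nu$ on some set of measure $\delta$. This is the noise model of Dokuchaev (2012a, Section 6), with an arbitrary unknown band.

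For $N\ge2$, set
$$\eta_N(s)=\frac2{N-1}\sum_{i=1}^{N-1}\Big(s-\frac iN\Big)_+,\qquad S_N(F)=\exp\int_0^1\log F(s)\,d\eta_N(s).$$
The function $\eta_N$ is convex, nondecreasing and piecewise linear, and $\eta_N(k/N)=\frac{k(k-1)}{N(N-1)}$. We have
$$s^2-\frac1{4(N-1)}\le\eta_N(s)<s^2,\qquad 0<s<1.\tag{2.1}$$
The first inequality holds because $\eta_N$ interpolates the convex function $s^2-s(1-s)/(N-1)$. The second is the strict Jensen inequality, since ${\bf E}\,\eta_N(k/N)=s^2$ when $k$ is binomial with parameters $N,s$.

## 3 The main result

We first recall the classical case. Let the class be defined by $|X|\le\Phi$, where $\Phi$ is known and $\log\Phi$ is bounded. Then $R_{r,0}=\exp\int\log\Phi$ for $r\in[2,\infty]$. Indeed, let $O$ be the outer function with modulus $\Phi$. The causal error filter $O(0)/O$ gives the upper bound, and the pair $X=\pm O$ gives the lower bound. For a known band, this value is $\nu^\delta$.

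### 3.1 The minimax error

**Theorem 1.** *For every $m\ge0$, there are $c_m,C_m>0$ such that, with $N=2^{m+1}$,*
$$c_mS_N(F)\le R_{r,m}(\mathcal X(F))\le C_mS_N(F)$$
*for all profiles $F$ and all $r\in[2,\infty]$. In particular, the minimax error for $\mathcal X(F_{\delta,\nu})$ has the order $\nu^{\eta_N(\delta)}$.*

For $m=0$, we obtain $\exp\big(2\int_{1/2}^1\log F\,ds\big)$, so the smaller half of the spectrum gives no help. As $m\to\infty$, the measure $d\eta_N$ tends to $2s\,ds$, whereas the classical formula uses $ds$.

In the next theorem, the number of exceptions may depend on the profile.

**Theorem 2.**

*(i) For fixed $\delta\in(0,1)$,*
$$\inf_m R_{2,m}(\mathcal X(F_{\delta,\nu}))=\nu^{\delta^2+o(1)}\quad\text{as}\quad\nu\to0.$$
*Moreover, $R_{2,m}(\mathcal X(F_{\delta,\nu}))\le6n^2\nu^{\delta^2}$ if $n=\lceil\log(4/\nu)\rceil$ and $m\ge4n^4$.*

*(ii) Let $F(s)=\exp(-s^{-q})$. Then $\inf_mR_{2,m}(\mathcal X(F))$ is zero if $q>2$, and is positive if $0<q<2$.*

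For decay of this type at a known frequency, $q>1$ already ensures an arbitrarily small error (Dokuchaev (2012b)).

### 3.2 An explicit predictor

Fix $n\ge1$ and $0<\lambda_1\le\dots\le\lambda_n\le1$. Set $w_0=1$ and $w_j=(\lambda_1\cdots\lambda_j)^2$.

Consider polynomials $Q(z,y)=\sum_{j=0}^nQ_j(z)y^j$ with $Q_j\in H^2$, and write $Q^{[j]}=\partial_y^jQ/j!$. For $f\in L_\infty(\mathbb T)$ and a polynomial $P(y)$ of degree at most $n$, let
$$\|Q\|_f^2=\int\sum_{j=0}^nw_j\big|Q^{[j]}(z,f(z))\big|^2,\qquad |P|_f=\min\{\|Q\|_f:\ Q(0,\cdot)=P\}.$$
The map from $(Q_j(z))_j$ to $(Q^{[j]}(z,f(z)))_j$ is unitriangular with bounded entries. Hence $\|\cdot\|_f$ is equivalent to the norm of $(H^2)^{n+1}$, and $|\cdot|_f$ is a Hilbert norm.

The substitution $y\mapsto y+h(z)$ shows that $|\cdot|_{f+h}=|\cdot|_f$ for $h\in zH^\infty$. Therefore, for bounded $X$ and
$$f=x(t)-z^{-t}X,$$
the norm $|\cdot|_f$ depends only on $\{x(s)\}_{s<t}$.

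Let $P_0,\dots,P_n$ be the monic orthogonal polynomials for this norm, and let $d_k(t)=|P_k|_f^2$. Select the least $k\in\{1,\dots,n\}$ that minimizes $d_k(t)/d_{k-1}(t)$, and set
$$\hat x(t)=\text{the arithmetic mean of the zeros of }P_k.\tag{3.1}$$

**Theorem 3.** *Let $\lambda_i=F(i/(n+1))$. Then, for all $x\in\mathcal X(F)$, predictor (3.1) satisfies*
$$\sum_{t=-\infty}^\infty\log\Big(1+\frac{|e(t)|^2}{4S_{n+1}(F)^2}\Big)\le2n^3\log\frac4{\lambda_1}.$$

For $n=1$, predictor (3.1) is ridge autoregression on the entire past. In that case, Lemma 2(ii) below is a version of the known loss identity for ridge regression; see Azoury and Warmuth (2001) and Zhdanov and Kalnishkan (2011).

## 4 On models with noise-free or simple bands

For $\Omega\in(0,\pi)$, let $\mathcal X_L$ and $\mathcal X_H$ be the classes of $x\in\ell_2$ such that $X(e^{i\omega})$ vanishes for $\Omega<|\omega|\le\pi$ and for $|\omega|<\Omega$, respectively. The elementary part of the proof of Theorem 1 gives the following.

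**Corollary 1.**

*(i) The class $\mathcal X_L\cup\mathcal X_H$ can be predicted exactly at all times except at most one. The exception cannot be removed.*

*(ii) The class of $x\in\ell_2$ such that $X$ vanishes on some set of measure $\delta\in(0,1)$ can be predicted exactly with at most $\lfloor\log_2(1/\delta)\rfloor$ exceptions. This number cannot be reduced.*

*(iii) Let $\mathcal X$ consist of all $x$ such that $|X|\le1$, and $|X|\le\nu\le1$ on some union of $k$ arcs of measure at least $\delta$. For every $\beta<\delta$, there is $m$, independent of $\nu$, such that $R_{\infty,m}(\mathcal X)\le2\nu^\beta$.*

Statement (iii) shows that, for $r=\infty$, the limit exponent $\delta^2$ is caused by bands with many components.

## 5 Proofs

### 5.1 The upper bound for $r=\infty$

We call $x$ and $x'$ *$\varepsilon$-separated* if they coincide before some time $t$ and $|x(t)-x'(t)|>\varepsilon$. If two sequences from $\ell_2$ coincide before $t$, then $z^{-t}(X-X')\in H^2$. Hence, by Jensen's inequality,
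$$\log|x(t)-x'(t)|\le\int\log|X-X'|.\tag{5.1}$$
The next lemma is the halving argument of online learning (see Littlestone (1988)).

**Lemma 1.** *Let $\varepsilon\ge0$. If $\mathcal X$ contains no $2^{m+1}$ pairwise $\varepsilon$-separated sequences, then some predictor has at most $m$ errors exceeding $\varepsilon$ on each $x\in\mathcal X$.*

*Proof of Lemma 1.* For $V\subset\mathcal X$, let $M(V)$ be the largest size of a pairwise $\varepsilon$-separated subset. Let $V_t$ consist of the members of $\mathcal X$ that coincide with $x$ before $t$, and let $V_t(y)$ consist of those among them that equal $y$ at $t$. Take $\hat x(t)$ to be a value $y$ that maximizes $M(V_t(y))$. If $|e(t)|>\varepsilon$, then
$$M(V_t)\ge M(V_t(\hat x(t)))+M(V_t(x(t)))\ge2M(V_{t+1}).$$
Since $M(V_t)$ is nonincreasing and $1\le M(V_t)<2^{m+1}$, this happens at most $m$ times. $\Box$

Let $\mu(v)$ be the length of $\{s:F(s)\le v\}$. By Fubini's theorem,
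$$\log S_N(F)=-\int_0^1\eta_N(\mu(v))\frac{dv}v.\tag{5.2}$$

Take $x_1,\dots,x_N\in\mathcal X(F)$, and let $k(z)$ be the number of $i$ with $|X_i(z)|\le v$. Then $\int k\ge N\mu(v)$. The fraction of pairs $i<j$ with $\max(|X_i|,|X_j|)\le v$ equals $\eta_N(k/N)$. By convexity, its integral is at least $\eta_N(\mu(v))$. Integrating against $dv/v$, we find a pair such that
$$\int\log\max(|X_i|,|X_j|)\le\log S_N(F).$$
By (5.1), this pair is not $2S_N(F)$-separated. Therefore, for $N=2^{m+1}$,
$$\text{some predictor has at most $m$ errors exceeding $2S_N(F)$ on each $x\in\mathcal X(F)$.}\tag{5.3}$$

### 5.2 Properties of predictor (3.1)

Set
$$\Delta_k=d_0\cdots d_{k-1},\qquad\varrho=\min_k\frac{d_k}{d_{k-1}},\qquad L_i=\int_0^1\log^+\frac{F(s)}{\lambda_i}\,ds.$$

**Lemma 2.** *For any $0<\lambda_1\le\dots\le\lambda_n\le1$, any $x\in\mathcal X(F)$ and all $t$, the following holds.*

*(i) $d_0\cdots d_n=w_0\cdots w_n$, and $(\lambda_1/2)^{2n}\le d_j\le4^n$.*

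*(ii) $\Delta_k(t+1)\le\Delta_k(t)$ for $k=1,\dots,n$, and*
$$1+\frac{|e(t)|^2}{\varrho(t)}\le\prod_{k=1}^n\frac{\Delta_k(t)}{\Delta_k(t+1)}.$$

*(iii) $1/d_0\le(n+1)\exp(2\sum_iL_i)$, and*
$$\log\frac{\sqrt\varrho}2\le-\int_0^1\psi(v)\frac{dv}v,\qquad\text{where}\quad\psi(v)=\frac2n\sum_{i:\,\lambda_i\le v}\Big(\mu(v)-\frac i{n+1}\Big).$$

*Proof of Lemma 2.* Let $X_t=z^{-t}X$. The substitution $y\mapsto x(t)-y$ replaces $f$ by $X_t$ and preserves all $d_k$. We work with the norm $|\cdot|_{X_t}$. For this norm, the mean of the zeros of the selected polynomial is $e(t)$.

Let us prove (i). We use the matrix Szegő theorem (Wiener and Masani (1957), Helson and Lowdenslager (1958)):

> If $W$ is a positive definite matrix function on $\mathbb T$ with $W$ and $W^{-1}$ bounded, then the Hermitian form $v\mapsto\min\{\int\langle Wg,g\rangle:\ g\in(H^2)^{n+1},\ g(0)=v\}$ has determinant $\exp\int\log\det W$.

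In our case $\det W=w_0\cdots w_n$ by unitriangularity, which gives the identity. Next, $d_j\le\|y^j\|_{X_t}^2\le4^n$. Finally,
$$Q_j=\sum_{i\ge j}\binom ij(-X_t)^{i-j}Q^{[i]}(z,X_t).\tag{5.4}$$
Since $\sum_{i\le n}\binom ij\le2^n$ and $w_i\ge\lambda_1^{2n}$, we get $|Q_j(0)|^2\le(2/\lambda_1)^{2n}\|Q\|^2_{X_t}$. This gives the lower bound for $d_j$.

Let us prove (ii). Allow the coefficients of $Q$ to lie in $L_2(\mathbb T)$, and use the norm $\|\cdot\|_X$. Multiplication by $z$ is unitary in this space.

For a real *slope* $s$, define the *level* of the monomial $z^ay^j$ as $a+sj$. Let $D_j^-(s)$ be the squared distance from $y^j$ to the closed span of the monomials that have either a higher level, or the same level and a lower degree in $y$. Define $D_j^+(s)$ in the same way, with a higher degree in $y$. By unitarity, $y^j$ can be replaced by any $z^ay^j$ in these definitions. Fix $k\le n$, and set
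$$\Pi^\pm(s)=\prod_{j<k}D_j^\pm(s).$$

Call $j$ and $j'$ equivalent if $s(j-j')\in\mathbb Z$. For each equivalence class, choose one monomial for each of its degrees, all of the same level. These are all the monomials of that level. Project them orthogonally to the monomials of higher level.

The contribution of this class to $\Pi^-(s)$ is the Gram determinant of the projected vectors with $j<k$. Its contribution to $\Pi^+(s)$ is the Gram determinant of the same vectors after a further projection, orthogonally to those with $j\ge k$. Projections do not increase Gram determinants, so $\Pi^+(s)\le\Pi^-(s)$.

Let $s<s'$ be consecutive fractions with denominators at most $n$. No two levels cross between $s$ and $s'$, so $\Pi^+(s)=\Pi^-(s')$. Passing through all such fractions in $[t,t+1]$, we obtain
$$\Pi^-(t+1)\le\Pi^+(t).$$

The substitution $y\mapsto z^{-t}y$ is an isometry from $\|\cdot\|_{X_t}$ to $\|\cdot\|_X$. It maps $z^ay^j$ to a monomial of level $a$ for the slope $t$. Hence, for $s=t$, the projected vectors have the Gram matrix of $1,y,\dots,y^n$ in the norm $|\cdot|_{X_t}$. In particular, $\Pi^-(t)=\Delta_k(t)$. Projecting orthogonally to $y^k$ alone, rather than to $y^k,\dots,y^n$, we get
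$$\Delta_k(t+1)\le\Pi^+(t)\le\frac{\Delta_k(t)\,d_k(t)}{|y^k|_{X_t}^2}.$$
Let $\zeta$ be the mean of the zeros of $P_k$. Then $y^k=P_k+k\zeta P_{k-1}+\cdots$, and therefore
$$\frac{\Delta_k(t)}{\Delta_k(t+1)}\ge1+k^2|\zeta|^2\frac{d_{k-1}(t)}{d_k(t)}.$$
This proves (ii).

Let us prove (iii). Let $Q(0,\cdot)=1$. By (5.4) and the Cauchy–Schwarz inequality,
$$|Q_0|^2\le(n+1)\prod_{i=1}^n\max\Big(1,\frac{|X|}{\lambda_i}\Big)^2\ \sum_jw_j|Q^{[j]}(z,X_t)|^2.$$
Take logarithms and integrate. Since $\int\log|Q_0|\ge0$, the concavity of the logarithm gives the bound for $1/d_0$.

Further, $d_j\ge d_0\varrho^j$, so (i) gives $w_0\cdots w_n\ge d_0^{n+1}\varrho^{n(n+1)/2}$. Hence
$$\log\sqrt\varrho\le\frac{\log(n+1)}n+\frac2n\sum_{i=1}^n\Big[L_i+\Big(1-\frac i{n+1}\Big)\log\lambda_i\Big].$$
The first term is at most $\log2$. It remains to substitute $L_i=\int_{\lambda_i}^1(1-\mu(v))\,dv/v$ and $\log\lambda_i=-\int_{\lambda_i}^1dv/v$. $\Box$

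*Proof of Theorem 3.* For the given $\lambda_i$, we have $\psi(v)=\eta_{n+1}(\mu(v))$. Hence $\varrho\le4S_{n+1}(F)^2$, by (5.2) and Lemma 2(iii). By Lemma 2(i), $\log\Delta_k(t)$ stays in an interval of length $2kn\log(4/\lambda_1)$. Now take logarithms in Lemma 2(ii) and sum over $t$. $\Box$

### 5.3 The upper bound in Theorem 1

It suffices to consider $r=2$. In this subsection, $c$ and $C$ denote positive constants depending only on $m$. Set
$$S=S_N(F),\quad a=F(1/N),\quad b=F(1-1/N),\quad\Lambda=\log\frac ba,\quad\Theta=\int_0^1\log^+\frac Fb\,ds.$$
The probability measure $d\eta_N$ is carried by $[1/N,1]$ and has density $2$ on $[1-1/N,1]$. Hence
$$S\ge a\exp(2\Theta).\tag{5.5}$$
We will switch once between two predictors of the form (3.1).

*Predictor A* has $n=1$ and $\lambda_1=b$. Let $J(t)=1/d_0^A(t)$. By Lemma 2, $J$ is nondecreasing, $J\le2\exp(2\Theta)$, and $d_1^A=b^2J$. Moreover,
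$$|e_A(t)|^2\le b^2J(t)^2\Big(\frac{J(t+1)}{J(t)}-1\Big)\le b^2\big(J(t+1)^2-J(t)^2\big).\tag{5.6}$$

*Predictor B.* By (2.1), there are $n$ and $\kappa>0$, depending only on $m$, such that $\eta_{n+1}\ge\eta_N+\kappa$ on $[1/N,1-1/N]$. Let $\lambda_i$ be the point of $[a,b]$ nearest to $F(i/(n+1))$. Then:

- for $v<a$, we have $\psi(v)=0=\eta_N(\mu(v))$;
- for $a\le v<b$, we have $\psi(v)=\eta_{n+1}(\mu(v))\ge\eta_N(\mu(v))+\kappa$;
- for $v\ge b$, we have $\psi(v)=2\mu(v)-1=\eta_N(\mu(v))$.

By Lemma 2(iii) and (5.2),
$$\varrho_B(t)\le4S^2\exp(-2\kappa\Lambda).\tag{5.7}$$

Let us show that
$$\Big|\log\frac{d_j^B(t)}{b^{2j}J(t)^{2j-n}}\Big|\le C(1+\Lambda),\qquad j=0,\dots,n.\tag{5.8}$$
Let $U$ and $V$ attain the minima that define the norms of $P_0$ and $P_1$ for predictor A. Let $\alpha^2$ be the integrand in $\|U\|^2$. The function $\alpha$ is comparable with $|U_0|+|U_1|$, so it is the modulus of an outer function $O$.

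Replace $U$ by $UO(0)/O$. The new coefficients lie in $H^\infty$ by Smirnov's theorem, and the new integrand is the constant $\exp\int\log\alpha^2\le d_0^A$. Treat $V$ in the same way.

For $Q=U^{n-j}V^j$, the polynomial $Q(0,\cdot)$ is monic of degree $j$. The weights of predictor B satisfy $w_i\le b^{2i}$, so, pointwise,
$$\sum_iw_i|Q^{[i]}|^2\le\big(|U|+b|U^{[1]}|\big)^{2(n-j)}\big(|V|+b|V^{[1]}|\big)^{2j}\le2^n(d_0^A)^{n-j}(d_1^A)^j.$$
Thus each ratio in (5.8) is at most $2^n$. By Lemma 2(i), the product of these ratios is at least $(a/b)^{n(n+1)}$. This proves (5.8).

Now use A while $bJ(t)\le S$, and use B afterwards. This rule is causal. By (5.6), the sum of $\min(|e(t)|^2,S^2)$ over the first period is at most $2S^2$. Here the last time of that period, if there is one, is counted separately.

During the second period, (5.5) gives
$$\exp(2\Theta-\Lambda)\le J(t)\le2\exp(2\Theta).$$
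By (5.8), each $\log\Delta_k^B$ changes by at most $C(1+\Lambda)$ during this period. By Lemma 2(ii) and (5.7), the sum over this period satisfies
$$\sum_t\log\Big(1+\frac{|e(t)|^2}{4S^2}\exp(2\kappa\Lambda)\Big)\le C(1+\Lambda).$$
By concavity, each term is at least
$$\min\Big(\frac{|e(t)|^2}{S^2},1\Big)\log\Big(1+\frac{\exp(2\kappa\Lambda)}4\Big)\ge c(1+\Lambda)\min\Big(\frac{|e(t)|^2}{S^2},1\Big).$$
Hence $\sum_{t\in\mathbb Z}\min(|e(t)|^2,S^2)\le CS^2$.

Finally, project this forecast onto the closed disc of radius $2S$ centred at the forecast from (5.3). With at most $m$ exceptions, $x(t)$ lies in this disc, and then the new error is at most $\min(|e(t)|,4S)$. Therefore $R_{2,m}(\mathcal X(F))\le CS$. $\Box$

### 5.4 The lower bound in Theorem 1

We need $N$ sequences with a common past that branch at each of several consecutive times. We first reduce their construction to an inequality for plurisubharmonic functions. Below, $u$ denotes a real-valued continuous plurisubharmonic function on $\mathbb C^N$, and $\|p\|=\max_i|p_i|$.

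A *step profile* is a profile that is constant on each interval $(s_{l-1},s_l]$ of a partition $0=s_0<\dots<s_L=1$.

**Definition 3.** A number $\varepsilon>0$ is *$N$-admissible* for a step profile $G$ if, for every $u$ and every $p\in\mathbb C^N$ with $\|p\|\le\varepsilon$, there is a random pair $(h,c)\in\mathbb C^N\times\mathbb C$ with finitely many values such that
$$u(p)\le{\bf E}\,u(h),\qquad|c|\le1,\qquad h_i-c\ \text{ obeys }G\text{ for each }i.$$

**Lemma 3.** *Let $N=2^T$, and let $\varepsilon$ be $N$-admissible for $G$. Let $F$ be a profile with $G\le F$ on $[s_1/N,1]$. Then, for every predictor, there is $x\in\mathcal X(F)$ such that*
$$|e(t)|\ge\frac{\varepsilon}{15\sqrt T},\qquad t=0,\dots,T-1.$$

*Proof of Lemma 3.* We use the following theorem of Poletsky (1993); see also Lárusson and Sigurdsson (1998).

> Let $K$ be a compact subset of an open ball in $\mathbb C^d$, and let $\tau>0$. Every point of the polynomial hull of $K$ is the value at $0$ of a holomorphic map from a neighbourhood of the closed unit disc into this ball, whose values on $\mathbb T$ are at distance less than $\tau$ from $K$ outside a set of measure less than $\tau$.

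*Step 1: analytic discs.* Let $K$ be the set of all $(h,\xi)\in\mathbb C^N\times\mathbb C^{NL}$ for which there is $c$ with $|c|\le1$ such that, for all $i$ and $l$,
$$|h_i-c|\le1,\qquad|\xi_{il}|\le\exp\mathbb I_{\{|h_i-c|\le G(s_l)\}}.$$
This set is compact. We claim that its polynomial hull contains $(p,\xi^0)$ whenever $\|p\|\le\varepsilon$, where $\xi_{il}^0=\exp s_l$.

Let a polynomial $P=\sum_\alpha P_\alpha(h)\xi^\alpha$ satisfy $|P|\le1$ on $K$, and let $u=\max(\log|P_\alpha|,-|\alpha|)$. By Cauchy's inequalities,
$$u(h)+\sum_{i,l}\alpha_{il}\,\mathbb I_{\{|h_i-c|\le G(s_l)\}}\le0$$
whenever $|c|\le1$ and all $|h_i-c|\le1$. Taking the expectation from Definition 3, we get $|P_\alpha(p)|(\xi^0)^\alpha\le1$. So $|P(p,\xi^0)|$ is at most the number of indices $\alpha$ that occur in $P$. Applying this to $P^k$ and letting $k\to\infty$ proves the claim.

Fix a ball of radius $A\ge1$ centred at $0$ and containing $K$. Let $(H,\Xi)$ be the map given by Poletsky's theorem for $(p,\xi^0)$. For $w\in\mathbb T$, let $c(w)$ be a value of $c$ that corresponds to a point of $K$ within $\tau$ of $(H(w),\Xi(w))$. Set $c(w)=0$ if there is no such point. A countable dense subset of $K$ makes this choice measurable. Since $s_l\le\int\log|\Xi_{il}|$, we have
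$$\big|\{|H_i-c|\le G(s_l)+\tau\}\big|\ge s_l-C\tau,\qquad C=1+\log A.\tag{5.9}$$

*Step 2: a tree of bounded functions.* Let $\gamma=(2T)^{-1/2}$. For strings of signs $\pm1$, define $g_\sigma$ by the Schur recursion
$$g_\emptyset=0,\qquad g_{(\sigma_0,\sigma')}=\frac{\gamma\sigma_0+zg_{\sigma'}}{1+\gamma\sigma_0zg_{\sigma'}}.$$
These rational functions are bounded by $1$ in the closed disc. Let $\sigma,\sigma'\in\{\pm1\}^T$ first differ at the place $t\in\{0,\dots,T-1\}$. By induction,
$$g_\sigma-g_{\sigma'}=\pm2\gamma(1-\gamma^2)^tz^t+\text{higher powers of }z,\qquad 2\gamma(1-\gamma^2)^t\ge\gamma.\tag{5.10}$$
Index the coordinates of $\mathbb C^N$ by $\sigma\in\{\pm1\}^T$, and set $p_\sigma(z)=\varepsilon g_\sigma(z)$.

*Step 3: attaching the discs.* We use the high-frequency substitution of Poletsky (1993) and Bu and Schachermayer (1992). Divide $\mathbb T$ into finitely many arcs $I_k$ on which $p$ oscillates by less than $\tau$. Choose $z_k\in I_k$, and let $H^k$ and $c^k$ be given by Step 1 for $p(z_k)$. For $M\ge2T$, let $\chi_k$ be the Fejér mean of $\mathbb I_{I_k}$ of degree $\lfloor M/2\rfloor$. Set
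$$Y_\sigma(z)=p_\sigma(z)+\sum_k\chi_k(z)\big(H^k_\sigma(z^M)-p_\sigma(z_k)\big)-\sum_k\mathbb I_{I_k}(z)c^k(z^M).$$
The first sum belongs to $z^TH^\infty$, and the second does not depend on $\sigma$. Since $\chi_k\ge0$ and $\sum_k\chi_k=1$, we have $|Y_\sigma|\le4A$.

As $M\to\infty$, we have $\chi_k\to\mathbb I_{I_k}$ in $L_1$, and $|\{z\in I_k:z^M\in E\}|\to|I_k||E|$ for every measurable $E$. So (5.9) gives, for large $M$,
$$\big|\{|Y_\sigma|\le G(s_l)+3\tau\}\big|\ge s_l-(C+1)\tau\qquad\text{for all }\sigma,l.$$

*Step 4: correction.* Let $3\tau\le G(s_1)$. There is a set $Z$ with $|Z|\le NL(C+1)\tau$ such that
$$|Z\cup\{|Y_\sigma|\le2G(s_l)\}|\ge s_l\qquad\text{for all }\sigma,l.$$
Let $O$ be an outer function with modulus $G(s_1)/(4A)$ on $Z$ and $1/2$ elsewhere. Then each $OY_\sigma$ obeys $G$. For small $\tau$, we have $|O(0)|\ge2/5$.

Choose, one after another, disjoint sets $E_\sigma\subset\{|OY_\sigma|\le G(s_1)\}$ of measure $s_1/N$. Set
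$$X_\sigma=\frac O2\Big(Y_\sigma-\sum_{\sigma'}\mathbb I_{E_{\sigma'}}Y_{\sigma'}\Big).$$
This function obeys $G$ and vanishes on $E_\sigma$. Hence it obeys $F$. In addition,
$$X_\sigma-X_{\sigma'}\in\tfrac12\varepsilon\,O\cdot(g_\sigma-g_{\sigma'})+z^TH^\infty.$$

By (5.10), if $\sigma$ and $\sigma'$ first differ at $t$, then $x_\sigma$ and $x_{\sigma'}$ coincide before $t$ and differ at $t$ by at least $\varepsilon\gamma/5$. Given a predictor, we can therefore choose $\sigma_0,\dots,\sigma_{T-1}$ successively so that each error is at least $\varepsilon\gamma/10\ge\varepsilon/(15\sqrt T)$. $\Box$

The next lemma is the main step. Its proof ejects one point at a time from a cluster, while the remaining points move closer together. The motion is along the classical rational normal curves through $N$ points of $\mathbb P^{N-2}$ (see Kapranov (1993)).

**Lemma 4.** *For every $N\ge2$, there is a constant $B_N$ with the following property. Let $0<\rho_1\le\dots\le\rho_N$, and let*
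$$\|p\|\le\varepsilon=\prod_{j=1}^N\rho_j^{\frac{2(j-1)}{N(N-1)}}.$$
*Then, for every $u$, there are pairs $(h^\pi,c^\pi)$, indexed by the permutations $\pi$ of $\{1,\dots,N\}$, such that*
$$u(p)\le\frac1{N!}\sum_\pi u(h^\pi),\qquad|c^\pi|\le B_N\rho_N,\qquad|h_i^\pi-c^\pi|\le B_N\rho_{\pi(i)}.$$

*Proof of Lemma 4.* For $N=2$, take $h^\pi=p$ and $c^\pi=p_{\pi^{-1}(1)}$.

Let $N\ge3$. By scaling, we may assume that $\rho_N=1$. Let $\varepsilon'\le1$ be the product that corresponds to $\rho_1,\dots,\rho_{N-1}$ in the statement for $N-1$. Then $\varepsilon=(\varepsilon')^{(N-2)/N}$.

By the maximum principle in a polydisc, $u(p)\le u(\varepsilon a)$ for some $a$ with $|a_i|=i$ for all $i$. Define $\Gamma:\mathbb C^2\to\mathbb C^N$ by
$$\Gamma_i(y,w)=\frac{\prod_{l\ne i}(y-a_lw)-y^{N-1}}w+y^{N-2}\sum_la_l.$$
These are homogeneous polynomials of degree $N-2$. They satisfy
$$\Gamma(y,0)=y^{N-2}a,\qquad\Gamma_j-\Gamma_k=(a_j-a_k)\prod_{l\ne j,k}(y-a_lw).\tag{5.11}$$

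The function $v(y,w)=\max_{\zeta^N=1}u(\Gamma(\zeta y,\zeta w))$ is plurisubharmonic. Let $V(w)$ be the mean of $v(y,w)$ over the $N$ roots $y$ of the equation
$$\prod_{l=1}^N(y-a_lw)=\varepsilon'.$$
The function $V$ is continuous, and it is subharmonic outside the finite set where roots coincide. Hence it is subharmonic in $\mathbb C$. By (5.11), $V(0)\ge u(\varepsilon a)$. So $V(w)\ge u(p)$ for some $w$ with $|w|=3$.

For this $w$, the points $a_lw$ are at distance at least $3$ from each other. By Rouché's theorem, each disc $|y-a_iw|<1$ contains exactly one root $y_i$. The equation then gives $|y_i-a_iw|\le\varepsilon'$.

Write $v(y_i,w)=u(p^i)$, where $p^i=\Gamma(\zeta_iy_i,\zeta_iw)$ and $\zeta_i^N=1$. By (5.11), for some $C$ depending only on $N$,
$$u(p)\le\frac1N\sum_iu(p^i),\qquad\|p^i\|\le C,\qquad|p^i_j-p^i_k|\le C\varepsilon'\quad(j,k\ne i).$$

For each $i$, fix the $i$th coordinate at $p^i_i$ and set $\pi(i)=N$. Write the other coordinates as $c_i+Ch'$, where $h'\in\mathbb C^{N-1}$ and $c_i$ is one of the numbers $p_j^i$, $j\ne i$. The point $p^i$ corresponds to some $h'$ with $\|h'\|\le\varepsilon'$. Apply the induction hypothesis to $u$ as a function of $h'$. This gives the statement with $B_N=C(B_{N-1}+2)$. $\Box$

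**Lemma 5.** *For every profile $F$ and every $N\ge2$, the number $S_N(F)/(2B_N)$ is $N$-admissible for a step profile $G$ such that $s_1=1/N$ and $G\le F$ on $[N^{-2},1]$.*

*Proof of Lemma 5.* Let $G=F(N^{-2})$ on $(0,1/N]$. Divide $(1/N,1]$ into intervals of length $1/(NM)$. On each of them, let $G$ be the value of $F$ at the left endpoint. For large $M$, we have $S_N(G)\ge S_N(F)/2$.

For $k=1,\dots,M$, let $\rho_j^{(k)}=G((j-1+k/M)/N)$, and let $\varepsilon_k$ be the corresponding product in Lemma 4. The geometric mean of the $\varepsilon_k$ is $S_N(G)$.

The function $\max_{\|p\|\le\varepsilon}u(p)$ is convex in $\log\varepsilon$. Hence, if $\|p\|\le S_N(G)/B_N$, then $u(p)\le M^{-1}\sum_ku(p^k)$ for some points with $\|p^k\|\le\varepsilon_k/B_N$. Apply Lemma 4 to each $p^k$ with the radii $\rho_j^{(k)}/B_N$. For independent uniform $k$ and $\pi$, the variable $\rho^{(k)}_{\pi(i)}$ obeys $G$ for each $i$. This gives the required random pair. $\Box$

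*Proof of Theorem 1.* The upper bound was proved in Section 5.3. For the lower bound, apply Lemmas 5 and 3 with $T=m+1$. One of the $m+1$ errors remains after any $m$ terms are deleted. Hence we may take $c_m=(30B_N\sqrt{m+1})^{-1}$. $\Box$

*Proof of Corollary 1.* By (5.1), two sequences whose transforms vanish on a common set of positive measure are not $0$-separated. Such a pair exists among any three sequences in (i), and among any $2^{m+1}>1/\delta$ sequences in (ii). Lemma 1 gives both upper bounds.

For the lower bound in (i), let $\chi$ be the indicator of the band $|\omega|\le\Omega$. The sequences with transforms $\chi$ and $\chi-1$ coincide before $0$ and differ at $0$.

For the lower bound in (ii), let $2^T\le1/\delta$. Divide $\mathbb T$ into $2^T$ equal arcs $E_\sigma$, and set $X_\sigma=g_\sigma-\sum_{\sigma'}\mathbb I_{E_{\sigma'}}g_{\sigma'}$. Then $X_\sigma$ vanishes on $E_\sigma$. By (5.10), every predictor makes $T$ errors on one of these sequences.

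In (iii), the unions of $k$ arcs form a totally bounded family in the metric $|E\triangle E'|$. So, for large $m$, among any $2^{m+1}$ such sets of measure at least $\delta$, two have an intersection of measure at least $\beta$. Now apply (5.1) and Lemma 1. $\Box$

## 6 On the prediction error with an unrestricted number of exceptions

The constant in Lemma 5 depends on $N$. To prove Theorem 2, we remove this dependence at the cost of a small change in the exponent. The idea is to gather most of the coordinates near a fixed number of points first.

**Lemma 6.** *Let $\delta^2<\eta<1$. There is $\theta\in(0,1)$ such that $\theta\nu^\eta$ is $N$-admissible for $F_{\delta,\nu}$, for all $N\ge1$ and all $\nu\in(0,1]$.*

*Proof of Lemma 6.* The number $\nu$ is always admissible: take $h=p$ and $c=0$. So it suffices to consider $\nu$ below a threshold that depends only on $\delta$ and $\eta$.

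Choose $\delta'\in(\delta,\sqrt\eta)$, and set $\kappa=1-\delta/\delta'$. Choose an integer $L\ge2$ with $L\eta\kappa>1$ and $L^{-2}\le\delta'$. Let $\varepsilon=\nu^\eta$. By Lemma 5 and (2.1), the number $2\varepsilon$ is $L$-admissible for $F_{\delta',\nu}$ when $\nu$ is small.

Let $b_1,\dots,b_L$ be the roots of $b^L=(2\varepsilon)^L$, and let $D$ be the union of the discs $|y-b_l|\le\nu$. The function $U(y)=\log|(y/2\varepsilon)^L-1|$ is harmonic in $\{|y|<1\}\setminus D$. For small $\nu$, it satisfies:

- $U\le\log2$ for $|y|\le\varepsilon$;
- $U\ge\log\nu$ on $\partial D$;
- $U\ge L\eta\log(1/\nu)-C$ on $\mathbb T$, where $C$ depends only on $L$.

Hence the harmonic measure of $\mathbb T$ in this domain, at any point with $|y|\le\varepsilon$, is at most
$$\frac{\log(2/\nu)}{L\eta\log(1/\nu)-C}.$$
For small $\nu$, this is at most $\kappa$. Therefore every continuous subharmonic function $v$ on $\mathbb C$ satisfies
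$$v(y)\le(1-\kappa)\max_Dv+\kappa\max_{|y'|\le1}v(y'),\qquad|y|\le\varepsilon.$$

Let $\|p\|\le\varepsilon$. Apply this inequality to $u$ in each of the $N$ coordinates in turn. We obtain a random point $p'$ with finitely many values such that
$$u(p)\le{\bf E}\,u(p'),\qquad\|p'\|\le1,\qquad{\bf P}(p_i'\in D)\ge1-\kappa\quad\text{for each }i.$$

Fix a value of $p'$. For $\beta\in\mathbb C^L$, let $h_i(\beta)=p_i'+\beta_l-b_l$ if $|p_i'-b_l|\le\nu$, and let $h_i(\beta)=p_i'$ if $p_i'\notin D$. Apply $L$-admissibility to the function $u(h(\beta))$ at the point $\beta=(b_1,\dots,b_L)$. Altogether, we obtain a random pair $(h,c)$ with $u(p)\le{\bf E}\,u(h)$ and
$$|c|\le1,\qquad|h_i-c|\le2,\qquad{\bf P}(|h_i-c|\le2\nu)\ge(1-\kappa)\delta'=\delta.$$
By scaling, $\varepsilon/2$ is $N$-admissible for $F_{\delta,\nu}$. $\Box$

*Proof of Theorem 2.* Let us prove the upper bounds. Let $B$ be the right-hand side in Theorem 3. Since $\log(1+v)\ge\frac12\min(v,1)$, at most $2B$ errors exceed $2S_{n+1}(F)$, and
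$$R_{2,m}(\mathcal X(F))\le\sqrt{8B}\,S_{n+1}(F)\qquad\text{for }m\ge2B.$$
In case (i), $B\le2n^4$, and (2.1) gives $S_{n+1}(F)\le\exp(1/4)\,\nu^{\delta^2}$. This yields the stated bound. In case (ii) with $q>2$, the number $B$ grows polynomially in $n$, while
$$-\log S_{n+1}(F)\ge\frac2n\int_{1/(n+1)}^1s^{-q}\,ds\ge cn^{q-2}$$
for some $c>0$. So the error tends to zero as $n\to\infty$.

Let us prove the lower bounds. Take $T=2m+2$ and $N=2^T$. At least $T/2$ of the errors in Lemma 3 remain after deletion. Hence, under the assumptions of that lemma,
$$R_{2,m}(\mathcal X(F))\ge\varepsilon/22.\tag{6.1}$$
By Lemma 6, $R_{2,m}(\mathcal X(F_{\delta,\nu}))\ge\theta\nu^\eta/22$ for every $\eta\in(\delta^2,1)$, with $\theta$ independent of $m$ and $\nu$. This completes the proof of (i).

Now let $F(s)=\exp(-s^{-q})$ with $0<q<2$. Use Lemma 6 with $\delta=1/2$ and $\eta\in(1/4,2^{-q})$. For a large integer $L$, set
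$$\rho_k=F(2^{-k-1}),\qquad\varepsilon_L=F(2^{-L}/N),\qquad\varepsilon_k=\theta\rho_k^{1-\eta}\varepsilon_{k+1}^\eta\quad(0\le k<L).$$
By backward induction, $\varepsilon_{k+1}\le\rho_k$.

Start from a point $p$ with $\|p\|\le\varepsilon_0$, with the centre $c=0$ and with all coordinates *active*. At the start of stage $k=0,\dots,L-1$, the active coordinates lie within $\varepsilon_k$ of the centre. Apply Lemma 6 to them, with the origin at the centre, the unit of length $\rho_k$, and $\nu=\varepsilon_{k+1}/\rho_k$. The other coordinates stay fixed.

At this stage, ${\bf E}\,u$ does not decrease, and the centre moves by at most $\rho_k$. All active coordinates end within $\rho_k$ of the new centre. Each of them ends within $\varepsilon_{k+1}$ of it with conditional probability at least $1/2$, and only such coordinates remain active.

We have $\sum_{j\ge k}\rho_j\le C_q\rho_k$ for a constant $C_q\ge1$. So the final pair $(h,c)$ satisfies $|c|\le C_q$ and
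$${\bf P}(|h_i-c|\le C_q\rho_k)\ge2^{-k}\quad(k<L),\qquad{\bf P}(|h_i-c|\le\varepsilon_L)\ge2^{-L}.$$
Let $G=\varepsilon_L$ on $(0,2^{-L}]$, and let $G=\rho_k$ on $(2^{-k-1},2^{-k}]$ for $k<L$. Then $\varepsilon_0/C_q$ is $N$-admissible for $G$, and $G\le F$ on $[2^{-L}/N,1]$. Finally,
$$-\log\varepsilon_0\le\sum_{k=0}^\infty\eta^k\Big(\log\frac1\theta+2^{(k+1)q}\Big)+(2^q\eta)^LN^q.$$
The series converges and does not depend on $N$. The last term is at most $1$ for large $L$. By (6.1), $R_{2,m}(\mathcal X(F))$ is bounded below by a positive constant independent of $m$. This completes the proof of Theorem 2. $\Box$

## 7 Concluding remarks

- The limit weight $2s\,ds$ is the law of the larger of two independent uniform variables. Thus the classical formula samples the spectrum at one random frequency, while the limit formula for an unknown band takes the worse of two.

- Linear time-invariant predictors are not sufficient. For an error filter $P\in H^2$ with $P(0)=1$, some set $E$ of measure $1-\delta$ has $\int_E|P|^2\ge1-\delta$. The input $X=\mathbb I_E$ then gives an $\ell_2$-error of at least $\sqrt{1-\delta}$, however small $\nu$ is.

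- The restriction $r\ge2$ is needed. Letting $T\to\infty$ in Lemmas 3 and 6, we get $R_{r,m}(\mathcal X(F_{\delta,\nu}))=\infty$ for $1\le r<2$.

- Predictor (3.1), which gives the upper bounds in Theorem 2, is explicit but uses the entire past. The predictor for a prescribed $m$ in Theorem 1 also uses the nonconstructive rule of Lemma 1.

- The lower bounds were proved for complex sequences and arbitrary measurable bands. We have not determined the best constants in Theorem 1, the case $q=2$ in Theorem 2, or the exact exponents for a prescribed number of arcs.

## References

Azoury, K. and Warmuth, M. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning* **43**, 211–246.

Bu, S. and Schachermayer, W. (1992). Approximation of Jensen measures by image measures under holomorphic functions and applications. *Trans. Amer. Math. Soc.* **331**, 585–608.

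Dokuchaev, N. (2012a). On predictors for band-limited and high-frequency time series. *Signal Processing* **92**, 2571–2575.

Dokuchaev, N. (2012b). Predictors for discrete time processes with energy decay on higher frequencies. *IEEE Trans. Signal Processing* **60**, 6027–6030.

Dokuchaev, N. (2023). Near-ideal predictors and causal filters for discrete time signals. arXiv:2302.14255.

Feng, P. and Bresler, Y. (1996). Spectrum-blind minimum-rate sampling and reconstruction of multiband signals. *Proc. IEEE ICASSP*.

Guruswami, V. and Sudan, M. (1999). Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inform. Theory* **45**, 1757–1767.

Helson, H. and Lowdenslager, D. (1958). Prediction theory and Fourier series in several variables. *Acta Math.* **99**, 165–202.

Hosoya, Y. (1978). Robust linear extrapolations of second-order stationary processes. *Ann. Probab.* **6**, 574–584.

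Johnson, S. M. (1962). A new upper bound for error-correcting codes. *IRE Trans. Inform. Theory* **8**, 203–207.

Kapranov, M. (1993). Veronese curves and Grothendieck–Knudsen moduli space $\overline M_{0,n}$. *J. Algebraic Geom.* **2**, 239–262.

Lárusson, F. and Sigurdsson, R. (1998). Plurisubharmonic functions and analytic discs on manifolds. *J. Reine Angew. Math.* **501**, 1–39.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* **2**, 285–318.

Mishali, M. and Eldar, Y. C. (2009). Blind multiband signal reconstruction: compressed sensing for analog signals. *IEEE Trans. Signal Processing* **57**, 993–1009.

Ostrovsky, D., Harchaoui, Z., Juditsky, A. and Nemirovski, A. (2016). Structure-blind signal recovery. *Advances in Neural Information Processing Systems* **29**.

Poletsky, E. A. (1993). Holomorphic currents. *Indiana Univ. Math. J.* **42**, 85–144.

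Vastola, K. S. and Poor, H. V. (1984). Robust Wiener–Kolmogorov theory. *IEEE Trans. Inform. Theory* **30**, 316–327.

Wiener, N. and Masani, P. (1957). The prediction theory of multivariate stochastic processes, I. *Acta Math.* **98**, 111–150.

Zhdanov, F. and Kalnishkan, Y. (2011). An identity for kernel ridge regression. arXiv:1112.1390.
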